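# The diameter of the Cardinality Constrained Multi-cycle polytope, with bounds for the Cycles and Chains polytope

Claude

*Autonomous unpublished manuscript*

**Abstract:** A kidney exchange plan is a set of disjoint directed cycles, each through at most $K$ donor-patient pairs. Choosing a best plan is the Cardinality Constrained Multi-cycle Problem (CCMcP). On the complete digraph with $n$ vertices, the arc incidence vectors of the plans span a polytope $P_{n,K}$. For $K=2$ this is the matching polytope, of diameter $\lfloor n/2\rfloor$. For $K=n\ge4$ it is the assignment polytope, of diameter two.

We determine the diameter for all $n,K\ge2$. It is the least $t$ such that $1+(K-1)+\dots+(K-1)^{t-1}\ge\lfloor n/2\rfloor$. For three-way exchanges it is therefore exactly $\lfloor\log_2n\rfloor$. For $K\ge3$, we also show that the numbers of cycles in two plans determine their distance up to an additive error of three. For the Cardinality Constrained Cycles and Chains Problem (CCCCP) on a complete pool of $p$ pairs, with fixed cycle limit $K\ge3$ and fixed chain limit, we deduce that the diameter is $\Theta(\log p)$.

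**Keywords:** Polyhedral combinatorics, diameter of polytopes, cardinality constrained cycle problems, kidney exchange, assignment polytope

## 1 INTRODUCTION

Mak-Hau (2015) began the polyhedral study of the arc formulations of the CCMcP and the CCCCP, for cycle limits ranging over $2\le K\le n$. The two ends of this range give classical polytopes with very different diameters. We ask what happens in between: how many edges of the polytope separate two exchange plans? For the CCMcP on a complete digraph, Section 3 gives the exact diameter and, when $K\ge3$, all distances to within three. Section 4 applies these results to chains.

## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE POLYTOPE

### 2.1 Related problems

Balinski and Russakoff (1974) showed that the assignment polytope has diameter two for $n\ge4$. Padberg and Rao (1974) proved the upper bound two for the asymmetric travelling salesman polytope and for a class of set partitioning polytopes. Guralnick and Perkinson (2006) proved it for the convex hull of any transitive permutation group. The matching polytope of the complete graph has diameter $\lfloor n/2\rfloor$, by the adjacency criterion of Balinski and Russakoff (1974) and Chvátal (1975); see Kafer et al. (2017).

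On graphs that are not complete, distances and diameters are hard to compute even for bipartite perfect matching polytopes (Cardinal and Steiner (2022), Nöbel and Steiner (2024), Wulf (2025)).

### 2.2 A brief review of the literature

The arc formulation is due to Roth et al. (2007). Mak-Hau (2015) found the dimensions of the CCMcP and CCCCP polytopes and gave their first facets. Mak-Hau (2018) and Lam and Mak-Hau (2020) studied further inequalities. We know of no earlier study of the diameter for $2<K<n$. General results give a linear bound: any two vertices lie in a face of dimension at most $\lfloor n/2\rfloor$, and the diameter of a 0/1 polytope is at most its dimension (Naddef (1989)).

We borrow three ideas. The exchange argument in Lemma 1 is that of Chvátal (1975). Merging the orbits of a permutation along a tree goes back to Dénes (1959). A two-edge path in the assignment polytope is a factorisation of a permutation into two cycles, a subject studied by Bertram (1972). The new difficulty is to keep all cycles of the intermediate permutations short without wasting a step.

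### 2.3 The arc formulation

Let $V=\{1,\dots,n\}$, and call its elements *points*. The *orbits* of a permutation include its fixed points, which we call *singletons*. A *cycle* always has length at least two. The *support* is the set of points that are moved. Products act from right to left, and permutations are extended by fixed points when necessary.

A *solution* is a permutation $\sigma$ of $V$ whose cycles have length at most $K$. We write $c(\sigma)$ for its number of cycles and $x^\sigma$ for the incidence vector of their arcs. Thus
$$P_{n,K}=\operatorname{conv}\{x^\sigma:\sigma\text{ is a solution}\}.$$
We allow $K>n$, in which case $P_{n,K}=P_{n,n}$. Let $d(\sigma,\tau)$ be the distance between $x^\sigma$ and $x^\tau$ in the graph of $P_{n,K}$.

Adding the coordinates $x_{ii}=1-\sum_{j\ne i}x_{ij}$ embeds $P_{n,K}$ in the assignment polytope. There, $\sigma$ and $\tau$ are adjacent exactly when $\sigma^{-1}\tau$ is a cycle (Balinski and Russakoff (1974)). Hence:

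**(A)** *If $\sigma,\tau$ are solutions and $\sigma^{-1}\tau$ is a cycle, then $d(\sigma,\tau)=1$.*

## 3 A STUDY OF DISTANCES IN THE CCMcP POLYTOPE

Let $M_0=0$ and $M_{t+1}=(K-1)M_t+1$, and put $h(m)=\min\{t:M_t\ge m\}$.

**Theorem 1** (Diameter of the CCMcP polytope). *For all $n,K\ge2$, the diameter of $P_{n,K}$ is $h(\lfloor n/2\rfloor)$. That is,*
$$\operatorname{diam}(P_{n,K})=\begin{cases}\lfloor n/2\rfloor,&K=2;\\[2pt] \big\lceil\log_{K-1}\big((K-2)\lfloor n/2\rfloor+1\big)\big\rceil,&K\ge3.\end{cases}$$

In particular, $\operatorname{diam}(P_{n,3})=\lfloor\log_2n\rfloor$. For $n\ge4$, the diameter is two if and only if $K\ge\lfloor n/2\rfloor$.

**Theorem 2** (Distances). *Let $K\ge3$, let $\sigma,\tau$ be solutions with $c(\sigma)\le c(\tau)$, and let*
$$\lambda=\left\lceil\log_{K-1}\frac{(K-2)c(\tau)+1}{(K-2)c(\sigma)+1}\right\rceil .$$
*Then $\lambda\le d(\sigma,\tau)\le\lambda+3$. The constant $3$ is attained when $K=3$ and $n\ge16$.*

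Both theorems are proved in Section 3.4.

### 3.1 A necessary condition for adjacency

Given solutions $\sigma,\tau$, discard their common cycles. Let $H(\sigma,\tau)$ be the bipartite graph on the remaining cycles in which two cycles are joined when they share a point.

**Lemma 1.** *If $\sigma$ and $\tau$ are adjacent, then $H(\sigma,\tau)$ is connected and $c(\tau)\le(K-1)c(\sigma)+1$.*

**Proof.** If the graph is disconnected, exchange the cycles of one component between $\sigma$ and $\tau$. This gives solutions $\sigma',\tau'\notin\{\sigma,\tau\}$ with $x^{\sigma'}+x^{\tau'}=x^\sigma+x^\tau$, contradicting adjacency.

Let the graph have $a$ nodes from $\sigma$ and $b$ from $\tau$. It has at least $a+b-1$ edges and at most $Ka$. So $b\le(K-1)a+1$, and restoring the common cycles preserves this inequality. ∎

### 3.2 Constructing neighbours

For a permutation $\pi$ of a set $X$, let $\pi_W$ be the permutation of $X\cap W$ obtained by erasing the points outside $W$ from its cycle notation. A *transversal* of $\pi$ is a set consisting of one point from each orbit. A permutation of $m$ points with $a$ orbits has sign $(-1)^{m-a}$. We use three elementary facts.

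- **(F1)** If $\gamma$ moves only points of $W$, then $(\pi\gamma)_W=\pi_W\gamma$ and $(\gamma\pi)_W=\gamma\pi_W$. The orbits disjoint from $W$ are the same for $\pi$, $\pi\gamma$ and $\gamma\pi$.
- **(F2)** If the points of a cycle $\gamma$ lie in distinct orbits of $\pi$, then these orbits merge into one orbit of $\pi\gamma$. The other orbits are unchanged.
- **(F3)** If $T$ is a subset of one orbit of $\pi$ and $|T|$ is odd, then $\pi\pi_T$ has the same orbits as $\pi$.

To see (F1), follow a point of $W$ until it first returns to $W$. The other two facts follow from (F1). For (F3), note that $\pi_T^2$ has a single orbit on $T$.

**Definition 1.** Let $\alpha$ be a permutation of a nonempty set $X\subseteq V$. A permutation $\rho$ of $V$ *ties* $\alpha$ if every cycle of $\rho$ meets $X$ and $\alpha\rho_X$ has a single orbit on $X$.

Suppose that $\alpha$ is the inverse of a solution $\sigma\ne\mathrm{id}$, restricted to its support. If a solution $\rho$ ties $\alpha$, then $\sigma^{-1}\rho$ is a cycle by (F1). So $\rho$ is adjacent to $\sigma$ by (A). We shall build such a $\rho$ one cycle at a time.

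**Definition 2.** A cycle $\gamma$ with support $T$ is a *move* for $\alpha$ if $T$ meets $X$ and every orbit of $\alpha\gamma_X$ meets $X\setminus T$. The move replaces $\alpha$ by $\alpha'=(\alpha\gamma_X)_{X\setminus T}$.

**Lemma 2.** *A move reverses the sign. If $\rho'$ ties $\alpha'$ and fixes every point of $T$, then $\gamma\rho'$ ties $\alpha$.*

**Proof.** Put $s=|T\cap X|$. Multiplying by $\gamma_X$ changes the sign by $(-1)^{s-1}$. Erasing $s$ points without losing an orbit changes it by $(-1)^s$.

For the second claim, we have $(\gamma\rho')_X=\gamma_X\rho'_X$. Apply (F1) to the product of $\alpha\gamma_X$ and $\rho'_X$, with $W=X\setminus T$. ∎

**Lemma 3.** *Let $\tau$ be a solution with $b$ cycles, let $1\le j\le b-1$, and let $S\subseteq V$ satisfy*
$$|S|\le j,\qquad b-1+|S|\le(K-1)j.$$
*Then $\tau$ has a neighbour with exactly $j$ cycles whose support contains $S$.*

**Proof.** We first prove a claim. Let $\beta$ have $b$ orbits, and let $W$ be a set of its points that meets every orbit. Suppose that
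$$|W|=b-1+j=k_1+\dots+k_j,\qquad k_i\ge2.$$
Then $\beta$ is tied by a permutation with support $W$ and cycle lengths $k_1,\dots,k_j$.

If $j=1$, then $W$ is a transversal and (F2) applies. If $j\ge2$, then $k_1\le b+1-j<b$, and some orbit contains two points of $W$. Take a cycle through one of these two points and $k_1-1$ points of $W$ from distinct other orbits. This is a move, and it leaves $b-k_1+1$ orbits, each meeting the rest of $W$. The claim follows by induction on $j$ and Lemma 2.

Now let $Y$ be the support of $\tau$. We have $|Y|\ge2b>b-1+j$, and $S\cap Y$ has at most $j$ points. So we can choose $W\subseteq Y$ of size $b-1+j$ that contains $S\cap Y$ and meets every cycle of $\tau$. Since $2j\le|W|\le Kj-|S|$, we can apply the claim to $\tau^{-1}$ on $Y$ with all $k_i\le K$. The resulting cycles have room for the points of $S\setminus Y$. Inserting these points does not change the permutation induced on $Y$, so we obtain the required neighbour. ∎

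**Proposition 1** (Distance from the empty plan). *For $K\ge2$ and every solution $\tau$, we have $d(\mathrm{id},\tau)=h(c(\tau))$.*

**Proof.** Put $t=h(c(\tau))$. Lemma 1 gives the lower bound. A single cycle is adjacent to $\mathrm{id}$ by (A), which settles $t\le1$. For $t\ge2$, Lemma 3 with $S=\emptyset$ gives a path from $\tau$ through solutions with $M_{t-1},\dots,M_1=1$ cycles. ∎

### 3.3 Constructing common neighbours

Throughout this subsection, $K\ge3$.

**Definition 3.** A *system* consists of permutations $\alpha$ and $\beta$ of nonempty sets $X,Y\subseteq V$. We write $a$ and $b$ for their numbers of orbits, and put $Z=X\cap Y$. The system is:

- *solvable* if some solution with support in $X\cup Y$ ties both $\alpha$ and $\beta$;
- *regular* if $\alpha$ and $\beta$ have the same sign and each has at most one singleton.

A move for a system is a cycle in $X\cup Y$, of length at most $K$, that is a move for both permutations. By Lemma 2, a move preserves equality of signs, and a system is solvable if some move leads to a solvable system.

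Suppose that, in a regular system, we merge $j\ge2$ orbits as in (F2) and erase one point from each. The new orbit has at least $j$ points, or at least $j-1$ if the singleton took part. So it is nonempty, and that permutation still has at most one singleton. The following two moves therefore preserve regularity.

- A *join* is a cycle of length two or three in $X\cup Y$ that has exactly two points in $X$, from distinct $\alpha$-orbits, and exactly two points in $Y$, from distinct $\beta$-orbits. It lowers both $a$ and $b$ by one. It uses two points of $Z$ if its length is two, and one point of $Z$ if its length is three.
- A *triple move* is available when $b\ge3$ and $Y$ lies in one $\alpha$-orbit $C$. It is the cycle $\alpha_T$, where $T$ consists of three points from distinct $\beta$-orbits. It lowers $b$ by two and, by (F3), leaves $a$ unchanged. The orbit $C\setminus T$ contains the merged $\beta$-orbit, so it is not a singleton.

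**Lemma 4.** *Suppose that $a,b\ge2$ and $Z\ne\emptyset$. Then there is a join, or $Y$ lies in one $\alpha$-orbit, or $X$ lies in one $\beta$-orbit.*

**Proof.** Assume that there is no join. If $u,v\in Z$ lie in distinct $\alpha$-orbits, then they share a $\beta$-orbit. Every other point of $Z$ is in a different $\alpha$-orbit from $u$ or from $v$, so it lies in that $\beta$-orbit too. Thus $Z$ lies in one orbit of one of the permutations, say the $\alpha$-orbit $C$.

Choose $x\in X\setminus C$, so that $x\notin Y$. Suppose that $Y\ne Z$. As $b\ge2$, some $z\in Z$ and $y\in Y\setminus Z$ lie in distinct $\beta$-orbits. Then $(z\,x\,y)$ is a join, a contradiction. Hence $Y=Z\subseteq C$. ∎

**Lemma 5.** *A regular system is solvable under each of the following conditions:*

1. *$X=Y$;*
2. *$a,b\le K-1$, or else $a,b\le K$ and $Z\neq\emptyset$;*
3. *$|a-b|\le1$ and $|Z|\ge\min(a,b)$.*

**Proof.** If $a=b=1$, the identity ties both permutations.

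**Condition 1.** By Lemma 4 we can apply joins until, say, $a=1$. Then $b$ is odd because the signs agree, and triple moves reduce it to one.

**Condition 2.** We use induction on $a+b$, and assume $a+b>2$.

[Case $Z=\emptyset$] Here $a,b\le K-1$. If $a=1$, take one cycle through a transversal of $\beta$ and a point of $X$. The case $b=1$ is symmetric. If $a,b\ge2$, each permutation has a point outside a chosen transversal. Take two disjoint cycles, each through the transversal of one permutation and the spare point of the other. In every case, (F2) shows that both permutations are tied.

[Case $Z\ne\emptyset$ and $\min(a,b)=1$] Say $a=1$. Suppose that some transversal $T$ of $\beta$ has $|T\cap X|$ odd. Choose a cycle $\rho$ on $T$ that visits $T\cap X$ in the cyclic order of $\alpha$. It ties $\beta$ by (F2) and $\alpha$ by (F3).

Otherwise, every $\beta$-orbit lies inside $X$ or is disjoint from $X$, and the number lying inside is even and positive. Also $X\ne Y$, because the signs agree. Choose $u,v$ from distinct $\beta$-orbits inside $X$, where the orbit of $u$ contains another point $u'$. If there is $x\in X\setminus Y$, apply the move $\alpha_{\{u,v,x\}}$. If not, apply the move $(u\,y)$ with $y\in Y\setminus X$. In both cases $\alpha$ keeps a single orbit, two $\beta$-orbits merge, and $u'$ remains in $Z$. The new system is regular, and induction applies.

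[Case $Z\ne\emptyset$ and $a,b\ge2$] If there is a join, it gives $a,b\le K-1$ and induction applies. By Lemma 4 we may therefore assume that $Y$ lies in an $\alpha$-orbit $C$. If $b\ge3$, use a triple move and induction.

Let $b=2$, and choose $u$ in a $\beta$-orbit that is not a singleton. Take a cycle through $u$ and one point of each $\alpha$-orbit other than $C$. This is a move of length $a\le K$. In the resulting system, $\alpha'$ has one orbit, $\beta'$ has two, and $Y'\subseteq X'$. The signs agree, so there is $x\in X'\setminus Y'$. If $\{v,w\}$ is a transversal of $\beta'$, then $\alpha'_{\{v,w,x\}}$ ties both permutations.

**Condition 3.** We use induction on $k=\min(a,b)$. For $k\le2$, Condition 2 holds. Let $k\ge3$.

Suppose first that $Y$ lies in an $\alpha$-orbit $C$. Apply a triple move. Then take a 3-cycle through one point of the merged $\beta$-orbit and one point from each of two $\alpha$-orbits outside $C$. This second move merges three $\alpha$-orbits and erases one point of the merged $\beta$-orbit. That orbit keeps at least two points, or at least one if it absorbed the singleton. So the new system is regular. Both $a$ and $b$ have fallen by two, and $|Z|=|Y|\ge b$ still holds, so induction applies. The case where $X$ lies in a $\beta$-orbit is symmetric.

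Otherwise, Lemma 4 provides a join.

- If $|Z|>k$, any join preserves Condition 3.
- If $|Z|=k=3$, any join gives $a,b\le3$ and $Z\ne\emptyset$, so Condition 2 holds.
- If $|Z|=k\ge4$, each permutation has at most $\lfloor(k+1)/2\rfloor\le k-2$ orbits contained in $Z$. So each has at least two orbits not contained in $Z$. Choose $z\in Z$, then $x\in X\setminus Z$ outside the $\alpha$-orbit of $z$, and $y\in Y\setminus Z$ outside the $\beta$-orbit of $z$. The join $(z\,x\,y)$ preserves Condition 3. ∎

**Proposition 2** (Solutions at distance at most two). *Let $K\ge3$, and let the solutions $\sigma,\tau\ne\mathrm{id}$ have supports $X,Y$ and have $a,b$ cycles respectively. Then $d(\sigma,\tau)\le2$ under each of the following conditions:*

1. *$X=Y$;*
2. *$a,b\le K$;*
3. *$|a-b|\le1$ and $|X\cap Y|\ge\min(a,b)$.*

**Proof.** Let $\alpha=\sigma^{-1}$ on $X$ and $\beta=\tau^{-1}$ on $Y$. Neither has a singleton, and a solution that ties both is a common neighbour of $\sigma$ and $\tau$.

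[Case $Z=\emptyset$] Then $a,b\le K$. We choose cycles in $X$ as follows.

- If $a=1$, choose none.
- If $2\le a<K$, choose a cycle on a transversal.
- If $a=K$, choose a transposition merging two orbits, and then a cycle on a transversal of the $K-1$ orbits left by this move.

We have chosen at most two cycles, each of length at most $K-1$, and their product ties $\alpha$. As $|X|\ge2a$, at least two points of $X$ are unused. Do the same for $\beta$. Now insert into each chosen cycle a different unused point from the other support. The product of all these cycles is a solution that ties both permutations.

From now on $Z\ne\emptyset$. If the signs agree, Lemma 5 applies directly. Two cases remain.

[Case of opposite signs, $X\ne Y$] Say $v\in X\setminus Y$. Erasing $v$ from $\alpha$ gives a regular system with the same $a$, $b$ and $Z$. By Lemma 5, some solution that fixes $v$ ties both of its permutations. This solution also ties $\alpha$, by (F1).

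[Case of opposite signs, $X=Y$] Call a cycle *long* if its length is at least three. Suppose that the points of every long cycle of either solution lie in one cycle of the other. Then the long cycles of $\sigma$ and $\tau$ have the same point sets. The remaining points of $X$ lie in 2-cycles of both, so the signs agree, a contradiction.

By symmetry, we may therefore choose $u$ on a long cycle of $\sigma$ such that $u$ and $v=\sigma(u)$ lie in distinct cycles of $\tau$. Put $\gamma=(u\,v)$ and $W=X\setminus\{u,v\}$. The permutation $\alpha\gamma$ fixes $u$ and agrees with $\alpha_{X\setminus\{u\}}$ elsewhere. Hence $(\alpha\gamma)_W=\alpha_W$, which has the sign of $\alpha$ and at most one singleton. For $\beta$, the cycle $\gamma$ is a move that merges two orbits and reverses the sign.

Thus $(\alpha\gamma)_W$ and $(\beta\gamma)_W$ form a regular system on a common set. By Lemma 5, both are tied by a solution $\rho'$ with support in $W$. The solution $\rho=\gamma\rho'$ ties $\beta$. By (F1), the orbits of $\alpha\rho$ on $X$ are $\{u\}$ and $X\setminus\{u\}$. So both $\sigma^{-1}\rho$ and $\tau^{-1}\rho$ are cycles, and (A) applies. ∎

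**Corollary 1.** *If $K\ge3$ and $1\le c(\sigma)\le c(\tau)\le(K-2)c(\sigma)+K$, then $d(\sigma,\tau)\le3$.*

**Proof.** Put $a=c(\sigma)$ and $b=c(\tau)$. Proposition 2(2) covers $b=1$. Otherwise let $j=\min(a+1,b-1)$, so that $|j-a|\le1$. Let $S$ consist of $\min(a,j)$ points of the support of $\sigma$.

If $j=b-1$, then $b-1+|S|\le2j\le(K-1)j$. If $j=a+1$, then $b-1+|S|\le(K-1)j$ by hypothesis. So Lemma 3 gives a neighbour of $\tau$ with $j$ cycles whose support contains $S$. By Proposition 2(3), it is within distance two of $\sigma$. ∎

### 3.4 Proofs of the main theorems

**Proof of Theorem 1.** Apply Proposition 1 to a product of $\lfloor n/2\rfloor$ disjoint transpositions. This gives the lower bound.

The upper bound for $K=2$ is the result on the matching polytope recalled in Section 2.1. For $n\le3$, any two distinct solutions are adjacent by (A). Let $K\ge3$ and $n\ge4$, so that $h(\lfloor n/2\rfloor)\ge2$. No solution has more than $\lfloor n/2\rfloor$ cycles. It therefore suffices to prove, for $t\ge2$, that
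$$a=c(\sigma)\le b=c(\tau)\le M_t\quad\Longrightarrow\quad d(\sigma,\tau)\le t.$$

**Base case, $t=2$.** Here $M_2=K$. Use Proposition 1 if $a=0$, and Proposition 2(2) otherwise.

**Induction on $t$, for $t\ge3$.** We may assume that $b>M_{t-1}$. If $a\le M_{t-1}$, Lemma 3 gives a neighbour of $\tau$ with $M_{t-1}$ cycles, and induction applies. Now let $a>M_{t-1}$.

If $t=3$, then $a\ge K+1$, so
$$(K-2)a+K\ \ge\ K^2-2\ \ge\ K^2-K+1=M_3\ \ge\ b.$$
Corollary 1 gives $d(\sigma,\tau)\le3$.

If $t\ge4$, note that $b-1\le(K-1)a$. By Lemma 3, at most one step leads from $\tau$ to a solution with exactly $a$ cycles. Corollary 1 then gives $d(\sigma,\tau)\le4\le t$. ∎

**Proof of Theorem 2.** Put $a_0=c(\sigma)$ and $a_{i+1}=(K-1)a_i+1$. Then
$$(K-2)a_i+1=(K-1)^i\big((K-2)a_0+1\big),$$
so $\lambda$ is the least $i$ with $a_i\ge c(\tau)$. The lower bound follows from Lemma 1.

If $a_0=0$, then $d(\sigma,\tau)=\lambda$ by Proposition 1. Otherwise, Lemma 3 gives a path of length $\lambda$ from $\tau$ through solutions with $a_{\lambda-1},\dots,a_0$ cycles. By Corollary 1, its last solution is within distance three of $\sigma$.

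For the last assertion, let $K=3$. Let $\sigma$ and $\tau$ each consist of four transpositions, with disjoint supports $X$ and $Y$. Then $\lambda=0$, and they are not adjacent by Lemma 1. Suppose that $\rho$ is a common neighbour, with $j$ cycles.

A cycle of $\rho$ that misses $Y$ is an isolated node of $H(\rho,\tau)$, and hence its only node. Then $\rho$ contains all four cycles of $\tau$, and these are isolated in $H(\rho,\sigma)$, which is impossible. By symmetry, every cycle of $\rho$ meets both $X$ and $Y$.

Each of the two connected graphs therefore has $j+4$ nodes and at least $j+3$ edges. So $\rho$ moves at least $j+3$ points in each of $X$ and $Y$. This requires both $j+3\le8$ and $2(j+3)\le3j$, a contradiction. Hence $d(\sigma,\tau)=3$. ∎

## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS POLYTOPE

Following Mak-Hau (2015), we now let $n$ be the number of altruistic donors and $p$ the number of donor-patient pairs. All arcs between pairs, and all arcs from altruistic donors to pairs, are present. A *chain* is a path of between $1$ and $L$ arcs that starts at an altruistic donor. A plan is a set of disjoint chains and cycles, where cycles have length at most $K$. It is encoded by a vector $(x,y)$, with $x$ recording the cycle arcs and $y$ the chain arcs. Let $Q_{n,p,K,L}$ be the convex hull of these vectors.

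**Theorem 3.** *Let $n,p,L\ge2$ and $K\ge3$. Put $m=\lfloor p/2\rfloor$, $r=\min(n,p)$ and $R=\max(K-1,L)$. Then*
$$\max\left\{h\left(\left\lceil\frac{m}{nL+1}\right\rceil\right),\ \log_R(m+1)\right\}\ \le\ \operatorname{diam}(Q_{n,p,K,L})\ \le\ h(m)+2h(\lfloor r/2\rfloor).$$
*For fixed $K$ and $L$, the diameter is thus $\Theta(\log p)$ uniformly in $n$, and it differs from $\log_{K-1}p$ by $O(\log n)$.*

**Proof.** [Lower bound] The exchange argument of Lemma 1 applies to cycles and chains together, where a chain includes its altruistic donor. A plan has at most $n$ chains, each with at most $L+1$ points. If adjacent plans have $g$ and $g'$ members, the same edge count gives
$$g'\le(K-1)g+nL+1\qquad\text{and}\qquad g'\le Rg+1.$$
So a plan at distance $t$ from the empty plan has at most $\min\{(nL+1)M_t,\ R^t-1\}$ members. Apply this to a plan consisting of $m$ two-cycles.

[Upper bound] The face $y=0$ is a copy of $P_{p,K}$, and it has diameter $h(m)$ by Theorem 1. It suffices to show that every plan reaches this face within $h(\lfloor r/2\rfloor)$ steps.

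Take a plan with $s$ chains, where $1\le s\le r$, and let $E$ be the set of their last points. Fix every variable at its present value, except the $y$-variables on these chains and the $x$-variables on arcs within $E$. This defines a face. On this face, the $y$-value of each chain arc is at most that of the preceding arc. Impose equality in these inequalities, so that each chain is either wholly present or wholly absent.

If $s=1$, the resulting face is an edge leading to $y=0$. If $s\ge2$, also impose equality in the valid inequalities saying that each point of $E$ has total in-degree at most one. A chain is now present exactly when its last point is on no cycle. The face is therefore affinely isomorphic to $P_{s,K}$, with our plan corresponding to the identity. Since $K\ge3$, the set $E$ can be covered by disjoint cycles of lengths two and three, and the corresponding plan has $y=0$. By Proposition 1, it is reached within $h(\lfloor s/2\rfloor)$ steps. ∎

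## 5 FUTURE RESEARCH DIRECTIONS

Our upper bounds need the digraph to be complete. If its arcs form $\lfloor n/2\rfloor$ disjoint 2-cycles, the CCMcP polytope is a cube of diameter $\lfloor n/2\rfloor$ for every $K$. It would be useful to know which compatibility graphs retain a logarithmic diameter.

For the CCCCP, the exact diameter remains open. For the CCMcP with $K\ge3$, Theorem 2 leaves at most four possible values for each distance, and we do not know whether the correct one can be found in polynomial time.
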